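# Optimal separation rates for maximal projection tests of uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal projection test rejects uniformity if some one-dimensional projection of the sample looks non-uniform. We determine how well such tests can perform on $\mathcal S^{d-1}$, $d\ge3$, against $L^2$-separated alternatives of known Sobolev smoothness $s>(2d-1)/4$. The statistics $T_{n,\beta}$ of Borodavka and Ebner, with the best choice of powers $\beta\le n^{\gamma'}$, $\gamma'<1/(d-1)$, have separation exponent $2s/(4s+2d-2)$. A maximal smooth test improves this to $2s/(4s+2d-3)$. Our main result shows that, at a fixed level, no rule applied to the projected moments up to order $n^\gamma$, $\gamma<1/(2d-2)$, gives a larger exponent, subject to a weak Lipschitz condition. All these tests are therefore polynomially worse than Sobolev tests, which reach $2s/(4s+d-1)$. For levels ranging from a sufficiently small power of $n$ down to exponentially small ones, we remove the restriction to moments and find the optimal rate, up to constants, among all rules with polynomial Lipschitz constants. This also yields alternatives against which every such rule has small Bahadur efficiency.

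## 1 Introduction

Let $U_1,\dots,U_n$ be independent and identically distributed on the unit sphere $\mathcal S^{d-1}\subset\mathbb R^d$, and let $\sigma$ be the uniform probability measure. We test
$$H_0:\ U_1\sim\sigma .$$
Many classical procedures belong to the Sobolev tests of Giné [10]. Others reduce the problem to the univariate samples $b^\top U_1,\dots,b^\top U_n$. The directions $b$ are drawn at random in [8] and integrated out in [9]. Borodavka and Ebner [4] choose the most significant direction. With $\psi_d(\beta)=\int(b^\top x)^\beta\,d\sigma(x)$, they consider
$$T_{n,\beta}=\max_{b\in\mathcal S^{d-1}}Z_{n,\beta}^2(b),\qquad Z_{n,\beta}(b)=\frac1{\sqrt n}\sum_{j=1}^n\big((b^\top U_j)^\beta-\psi_d(\beta)\big),\quad\beta\in\mathbb N,$$
and obtain limit laws and local Bahadur efficiencies.

Each $T_{n,\beta}$ misses some alternatives. One could let $\beta$ grow, combine several powers, or use a different univariate statistic altogether. We ask how much can be gained in this way as long as the directions are combined by a maximum.

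Write $\mathbb P_h$ and $\mathbb E_h$ when $U_1$ has $\sigma$-density $1+h$. Expand $h=\sum_{l\ge1}h_l$ into spherical harmonics, and put $\|h\|_s^2=\sum_l l^{2s}\|h_l\|^2$. Here $\|\cdot\|$ is the norm of $L^2(\sigma)$; for vectors it is the Euclidean norm. Our alternatives are
$$\mathcal A(\rho)=\Big\{h:\ \int h\,d\sigma=0,\ \ 1+h\ge0,\ \ \|h\|_s\le1,\ \ \|h\|\ge\rho\Big\}.$$
**Throughout, $d\ge3$ and $s>(2d-1)/4$ are fixed.** A class of tests has *separation exponent* $r$ if, for every $\delta>0$, it can detect $\mathcal A(n^{-r+\delta})$ uniformly but not $\mathcal A(n^{-r-\delta})$. Three exponents occur:
$$r_1=\frac{2s}{4s+2d-2}\quad<\quad r_2=\frac{2s}{4s+2d-3}\quad<\quad r_3=\frac{2s}{4s+d-1}.$$

First, $r_1$ is the exponent of the tests based on $T_{n,\beta}$, for powers $\beta\le n^{\gamma'}$ with $\gamma'<1/(d-1)$. Second, $r_2$ is the exponent of the whole class of maximal projection tests that apply a Lipschitz rule to the moments of order at most $n^\gamma$, $\gamma<1/(2d-2)$. Third, $r_3$ is the familiar minimax exponent in dimension $d-1$, see [12] and, for the sphere, [14]. For $d=3$ and $s=2$ the three values are $1/3$, $4/11$ and $2/5$.

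A dimension count explains these numbers. A random perturbation of size $\rho=k^{-s}$, spread over the degrees in $(k,2k]$, multiplies the variances of about $k^{d-1}$ empirical Fourier coefficients by $1+\varepsilon$, where $\varepsilon\approx n\rho^2/k^{d-1}$. One coefficient reveals this when $\varepsilon\approx1$. The $k$ coefficients visible in one projection do so when $\varepsilon\approx k^{-1/2}$, and all coefficients together when $\varepsilon\approx k^{-(d-1)/2}$.

The task is to prove that a maximum over all directions cannot exploit the remaining coefficients. A data processing argument is not available, since $d$ projections determine the sample. At a fixed level a union bound fails as well, since the rejection regions of the directions may overlap heavily. We show instead that the number of clusters of rejecting directions obeys Poisson moment bounds, whatever the univariate rule is.

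We know of no earlier lower bound on separation rates for this class of tests. The closest results are the following. Hsieh [11] showed that Roy's largest root test is not Bahadur optimal. In a spiked tensor model, the locally optimal invariant test is quadratic rather than a maximum [3]. Niles-Weed and Shkrob [18] construct perturbations that are small in every projection in order to compare population Wasserstein distances. The optimality results for projection averages in [13, 22] measure separation in the projected distance itself. The lower bounds for combined statistics in [20] concern independent samples.

Section 2 contains the main lower bound, and Section 3 a test attaining it. Section 4 treats $T_{n,\beta}$, Section 5 small levels and Bahadur efficiency, and Section 6 open questions. Appendices A, B and C contain facts on spherical harmonics, technical lemmas, and the proofs of the theorems. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $s$.

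## 2 A lower bound at a fixed level

Let $\nu_l\asymp l^{d-2}$ be the dimension of the space $\mathcal H_l$ of spherical harmonics of degree $l$. Let $P_l$ be the $d$-dimensional Legendre polynomial, with $P_l(1)=1$. The polynomials $p_l=\sqrt{\nu_l}\,P_l$ are orthonormal for the null law of $b^\top U_1$. Put
$$X_{n,K}(b)=\Big(\frac1{\sqrt n}\sum_{j=1}^np_l(b^\top U_j)\Big)_{l=1,\dots,K}.$$
This vector is the orthonormalized version of $(Z_{n,1}(b),\dots,Z_{n,K}(b))$. As usual, a test is identified with its rejection probability given the data.

**Definition 2.1.** A sequence of tests is of *moment type* if
$$\varphi_n=\sup_{b\in\mathcal S^{d-1}}\phi_{n,b}\big(X_{n,K}(b)\big),$$
where

i) $K=K_n\le n^\gamma$ for some $\gamma<1/(2d-2)$ and all large $n$;

ii) all $\phi_{n,b}:\mathbb R^K\to[0,1]$ are $\Lambda_n$-Lipschitz, with $2\le\Lambda_n\le\exp(n^{o(1)})$.

We assume no convexity, symmetry or limit law, and the dependence on $b$ is arbitrary.

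**Theorem 2.2.** *Let $(\varphi_n)$ be of moment type. Then, for every $\delta>0$,*
$$\inf_{h\in\mathcal A(n^{-r_2-\delta})}\mathbb E_h\varphi_n\le\mathbb E_0\varphi_n+o(1).$$

Thus the worst-case power is asymptotically no larger than the level.

**Remark 2.3.** Let $T_n=\sup_b\Phi_{n,b}(X_{n,K}(b))$ with real-valued $\Lambda_n$-Lipschitz functions $\Phi_{n,b}$, and let $\eta_n\ge\exp(-n^{o(1)})$. Interpolating the rejection rule linearly between $c_n-\eta_n$ and $c_n$, we obtain
$$\inf_{h\in\mathcal A(n^{-r_2-\delta})}\mathbb P_h(T_n>c_n)\le\mathbb P_0(T_n>c_n-\eta_n)+o(1)$$
for any critical values $c_n$. The margin $\eta_n$ may be smaller than every power of $n$.

Finite sets of directions are included by taking $\phi_{n,b}=0$ elsewhere. So are directions drawn independently of the data, such as the random covers in [4]. Indeed, the proof bounds the average power under one prior, uniformly in the functions $\phi_{n,b}$.

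## 3 A test attaining the bound

We maximize Neyman's smooth statistic over the directions:
$$S_{n,k}=\max_{b\in\mathcal S^{d-1}}\|X_{n,k}(b)\|.$$
This statistic is rotation invariant, and $S_{n,1}^2=d\,T_{n,1}$ is the Rayleigh statistic. For a level $\alpha\in(0,1)$, put
$$L=\log\frac n\alpha,\qquad\rho_n(\alpha)=\max\Big\{\Big(\frac{\sqrt L}n\Big)^{r_2},\ \Big(\frac Ln\Big)^{s/(2s+d-2)}\Big\},\qquad k=\lceil\rho_n(\alpha)^{-1/s}\rceil.\tag{3.1}$$

**Theorem 3.1.** *There are constants $C_1,C_2$ such that, for all levels $\alpha=\alpha_n$ with $L\le n$, the tests*
$$\varphi_n^*=\min\big\{1,\ (S_{n,k}-\sqrt k-C_1\sqrt L)_+\big\}$$
*satisfy $\mathbb E_0\varphi_n^*\le\alpha$ for large $n$, and*
$$\inf_{h\in\mathcal A(C_2\rho_n(\alpha))}\mathbb E_h\varphi_n^*\longrightarrow1 .$$

Our assumption on $s$ says precisely that $r_2/s<1/(2d-2)$, so $(\varphi_n^*)$ is of moment type. For fixed $\alpha$ we have $\rho_n(\alpha)\asymp(\sqrt{\log n}/n)^{r_2}$. Hence the exponent in Theorem 2.2 is sharp.

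**Remark 3.2.** The loss relative to $r_3$ comes from the maximum. Denote the entries of $X_{n,K}(b)$ by $X^{(l)}(b)$, and integrate instead:
$$\sum_{l\le K}\nu_l\int\big(X^{(l)}(b)^2-1\big)\,d\sigma(b)=\frac1n\sum_{i\ne j}\sum_{l\le K}\nu_lP_l(U_i^\top U_j).$$
With $h_{\le K}=\sum_{l\le K}h_l$, this Sobolev statistic has mean $(n-1)\|h_{\le K}\|^2$ and variance at most $C(K^{d-1}+n\|h_{\le K}\|^2)$. For $K\asymp n^{r_3/s}$, Chebyshev's inequality shows that it detects $\mathcal A(\rho_n)$ whenever $n^{r_3}\rho_n\to\infty$.

## 4 Separation rate of $T_{n,\beta}$

A single power only responds to harmonics of one parity, so we allow several powers, each with its own critical value.

**Theorem 4.1.**

i) *Let $\gamma'<1/(d-1)$, let $\mathcal B_n$ be a nonempty set of powers $\beta\le n^{\gamma'}$, and let $c_{n,\beta}\ge0$. Suppose that $\varphi_n$ rejects if and only if $T_{n,\beta}>c_{n,\beta}$ for some $\beta\in\mathcal B_n$. Then, for every $\delta>0$,*
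$$\inf_{h\in\mathcal A(n^{-r_1-\delta})}\mathbb E_h\varphi_n\le\mathbb E_0\varphi_n+o(1).$$

ii) *Let $k=\lceil(n/\log n)^{r_1/s}\rceil$. For suitable constants $C_3,C_4$, the test that rejects if*
$$\max\{T_{n,k^2},T_{n,k^2+1}\}>C_3k^{1-d}\log n$$
*has level tending to zero and power tending to one, uniformly on $\mathcal A(C_4(\log n/n)^{r_1})$.*

Since $2r_1/s<1/(d-1)$, the test in ii) belongs to the class in i). Two consecutive powers therefore give the best exponent in this class.

## 5 Small levels and Bahadur efficiencies

Bahadur's comparison of tests lets the level tend to zero. In this regime we can allow rules that use the entire projected sample $Y_n(b)=(b^\top U_1,\dots,b^\top U_n)$. Given $A\ge1$, we call $(\varphi_n)$ of *projection type $A$* if
$$\varphi_n=\sup_{b\in\mathcal S^{d-1}}\phi_{n,b}(Y_n(b))$$
with $n^A$-Lipschitz functions $\phi_{n,b}:[-1,1]^n\to[0,1]$. After interpolation over a polynomially small margin, as in Remark 2.3, this covers the maxima of the projected Kolmogorov–Smirnov, Cramér–von Mises and Wasserstein distances.

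**Theorem 5.1.** *There are constants $c_1,c_2>0$ with the following property. Let $\alpha=\alpha_n\le n^{-4d(A+1)}$ and $\log(n/\alpha)\le c_1n$. If $(\varphi_n)$ is of projection type $A$ and $\mathbb E_0\varphi_n\le\alpha$, then*
$$\inf_{h\in\mathcal A(c_2\rho_n(\alpha))}\mathbb E_h\varphi_n\longrightarrow0 .$$
*The tests $\varphi_n^*$ are of projection type $1$ for large $n$. Hence, at these levels, $\rho_n(\alpha)$ is the optimal separation rate in this class up to constants.*

The same argument applies to fixed alternatives.

**Corollary 5.2.** *There is a constant $C_5$ such that for every large $k$ one can find a polynomial $h$ of degree at most $2k$, with $\int h\,d\sigma=0$ and $\|h\|=1$, having the following property. If $0<\kappa\le1/\|h\|_\infty$ and $(\varphi_n)$ is of any projection type with*
$$\mathbb E_0\varphi_n\le\exp(-C_5k^{2-d}\kappa^2n),$$
*then $\mathbb E_{\kappa h}\varphi_n\to0$.*

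By Stein's lemma, the likelihood ratio test is consistent at level $e^{-\lambda n}$ for every $\lambda$ below the Kullback–Leibler number $\kappa^2/2+O(\kappa^3)$. The local Bahadur efficiency, which is the limiting ratio of the attainable exponents, is thus at most $2C_5k^{2-d}$ for all tests of projection type. This obstruction is absent from the von Mises–Fisher, Watson and Legendre examples in [4]. Those alternatives are rotationally symmetric, so one projection carries all the information.

## 6 Conclusion and outlook

Within tests of moment type, a better univariate statistic raises the separation exponent from $r_1$ to $r_2$, and no further. Integrating over the directions gives $r_3$.

At a fixed level, our lower bound needs the degree restriction in Definition 2.1 and leaves a factor $n^{o(1)}$ undetermined. We have not proved it there for all tests of projection type. Other open cases are smoothness $s\le(2d-1)/4$, adaptation to unknown $s$, and projections onto subspaces of higher dimension.

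## A Facts about spherical harmonics

Put $q=d-1$, and let $\theta$ be the geodesic distance. For $0<\eta\le1$, the sphere has an $\eta$-net with at most $C\eta^{-q}$ points; all nets below are of this size. Define
$$\mathcal E_K=\bigoplus_{1\le l\le K}\mathcal H_l,\qquad V_k=\bigoplus_{k<l\le2k}\mathcal H_l.$$
Then $M_K:=\dim\mathcal E_K\asymp K^q$ and $\dim V_k\asymp k^q$. By the addition theorem [2], the functions $e_{l,b}(x)=p_l(b^\top x)$ satisfy
$$\langle u,e_{l,b}\rangle=u(b)/\sqrt{\nu_l}\quad(u\in\mathcal H_l),\qquad\langle e_{l,b},e_{l,b'}\rangle=P_l(b^\top b').\tag{A.1}$$
For $z$ in $\mathcal E_K$ or $V_k$, write $z[b]=(\langle z,e_{l,b}\rangle)_l$, where $l$ runs through the degrees of that space. Note that $\|z[b]\|\le\|z\|$. Define $F_n\in\mathcal E_K$ by $\langle F_n,u\rangle=n^{-1/2}\sum_ju(U_j)$ for $u\in\mathcal E_K$. Then $X_{n,K}(b)=F_n[b]$.

The squares of an orthonormal basis of $\mathcal E_K$ sum to $M_K$. This fact, (A.1) and Bernstein's inequality for trigonometric polynomials on great circles give, for $u\in\mathcal E_K$,
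$$\|u\|_\infty\le\sqrt{M_K}\|u\|,\qquad\|\nabla u\|_\infty\le K\sqrt{M_K}\|u\|,\qquad\|e_{l,b}-e_{l,b'}\|\le l\,\theta(b,b').\tag{A.2}$$
Since $2s>q$, we have $\|h\|_\infty\le\sum_l\sqrt{\nu_l}\|h_l\|\le C\|h\|_s$. In particular, all our densities are bounded by a constant. Moreover,
$$\|h_{\le k}\|^2\ge\|h\|^2-k^{-2s}\ge\|h\|^2/2\qquad\text{for }h\in\mathcal A(2k^{-s}).\tag{A.3}$$

Theorem 7.32.2 of [21] gives $|P_l(\cos\vartheta)|\le C(l\vartheta)^{-(d-2)/2}$ for $0<\vartheta\le\pi/2$. As $|P_l|\le1$ and $d\ge3$, it follows that
$$|P_l(\pm\cos\vartheta)|\le C(l\vartheta)^{-1/2}.\tag{A.4}$$

The Funk–Hecke formula and the Gegenbauer expansion of a monomial [19] yield
$$\int(b^\top x)^\beta h(x)\,d\sigma(x)=\sum_l\mu_l(\beta)h_l(b),\qquad\mu_l(\beta)=\frac{\beta!\,\Gamma(d/2)}{2^\beta\big(\frac{\beta-l}2\big)!\,\Gamma\big(\frac{\beta+l+d}2\big)},\tag{A.5}$$
where the sum runs over $l\le\beta$ with $\beta-l$ even. Also, $\psi_d(\beta)\asymp\beta^{-q/2}$ for even $\beta$.

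Finally, use polar coordinates $x(\vartheta,\omega)=b\cos\vartheta+\omega\sin\vartheta$ about $b$, with $\omega\in\mathcal S^{d-2}\subset b^\perp$. There is an orthogonal decomposition [2]
$$\mathcal H_l=\bigoplus_{j=0}^l\mathcal H_{l,j}(b),\qquad\mathcal H_{l,j}(b)=\{f_{l,j}(\vartheta)Y(\omega):Y\in\mathcal H_j(\mathcal S^{d-2})\}.$$
With $a=(d-2)/2$, the function $f_{l,j}$ is a multiple of $\sin^j\vartheta\;C_{l-j}^{(j+a)}(\cos\vartheta)$. We normalize it by $\|f_{l,j}Y\|=\|Y\|$, using probability measures on both spheres. By [21, (4.7.11)], the function $w=f_{l,j}\sin^a\vartheta$ solves
$$w''+\Big((l+a)^2-\frac{(j+a)(j+a-1)}{\sin^2\vartheta}\Big)w=0.\tag{A.6}$$

## B Technical lemmas

The first lemma passes to a Gaussian model. It uses Stein's method for eigenfunctions, as in [16], and Ornstein–Uhlenbeck interpolation with a Stein kernel, as in [15].

**Lemma B.1.** *Let $K$ and $\Lambda_n$ be as in Definition 2.1, and let $N$ be standard normal in $\mathcal E_K$. The following hold uniformly over all $\Lambda_n$-Lipschitz functions $g:\mathcal E_K\to[0,1]$.*

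i) *Uniformly in $h\in\mathcal E_K$ with $n\|h\|^2\le M_K$,*
$$\mathbb E_hg(F_n)=\mathbb Eg(N+\sqrt n\,h)+o(1).$$

ii) *Let $\delta>0$, $k\to\infty$, $2k\le K$ and $\varepsilon\to0$. Suppose that $\varepsilon k^{q+2s}\asymp n^{1-\delta}$ and $\rho_n\asymp n^{-\delta}k^{-s}$. If $G$ is standard normal in $V_k$ and independent of $N$, then*
$$\inf_{h\in\mathcal A(\rho_n)}\mathbb E_hg(F_n)\le\mathbb Eg(N+\sqrt\varepsilon\,G)+o(1).$$

*Proof.* i) Write $M=M_K$ and $f=1+h$. By (A.2), $\|h\|_\infty\le M/\sqrt n\le1/2$ for large $n$. Let $(u_i)$ be an orthonormal basis of $\mathcal E_{2K}$ consisting of harmonics, whose first $M$ elements span $\mathcal E_K$. Put $m_i=\langle h,u_i\rangle$ and $\bar F=F_n-\sqrt n\,h$.

For $i\le M$ we have $f(u_i-m_i)\in\mathcal E_{2K}$. Solve $-\Delta w_i=f(u_i-m_i)$ on the sphere, and set $v_i=\nabla w_i/f$. For smooth $\chi$ on $\mathcal E_K$, integration by parts in each observation gives
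$$\mathbb E_h[\bar F_i\chi(\bar F)]=\sum_{i'\le M}\mathbb E_h[\tau_{ii'}\,\partial_{i'}\chi(\bar F)],\qquad\tau_{ii'}=\frac1n\sum_{j=1}^n(v_i^\top\nabla u_{i'})(U_j).\tag{B.1}$$
Here $\mathbb E_h\tau_{ii'}=\delta_{ii'}+\int hu_iu_{i'}\,d\sigma-m_im_{i'}$. By Bessel's inequality,
$$\|\mathbb E_h\tau-I\|_{\rm HS}\le\sqrt M\|h\|+\|h\|^2\le2M/\sqrt n.$$

To bound the variance, note that (A.2) gives $\sum_{i'\le M}(v^\top\nabla u_{i'})^2\le K^2M\|v\|^2$ for every tangent vector $v$. Also, for every element $u_{i'}$ of the basis of $\mathcal E_{2K}$,
$$\sum_{i\le M}\langle f(u_i-m_i),u_{i'}\rangle^2=\sum_{i\le M}\langle u_i,f(u_{i'}-m_{i'})\rangle^2\le\|f(u_{i'}-m_{i'})\|^2\le\tfrac94 .$$
The eigenvalue of $-\Delta$ on $\mathcal H_l$ is at least $l^2$. Hence
$$\sum_{i\le M}\mathbb E_h\|v_i(U_1)\|^2\le2\sum_{i\le M}\int\|\nabla w_i\|^2d\sigma\le C\sum_{l\le2K}\frac{\nu_l}{l^2}\le CK^{q-2}\log(2K).$$
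Combining these estimates, we get
$$\mathbb E_h\|\tau-I\|_{\rm HS}^2\le CM^2\log(2K)/n.\tag{B.2}$$

Let $\tilde g=g(\cdot+\sqrt n\,h)$ and $g_t(x)=\mathbb E\tilde g(e^{-t}x+\sqrt{1-e^{-2t}}N)$. Gaussian integration by parts and $\operatorname{Var}(N^\top BN)\le2\|B\|_{\rm HS}^2$ give
$$\|\nabla^2g_t\|_{\rm HS}\le\sqrt2\,\frac{e^{-2t}}{1-e^{-2t}}.$$
By (B.1), $\frac d{dt}\mathbb E_hg_t(\bar F)=\mathbb E_h\langle I-\tau,\nabla^2g_t(\bar F)\rangle_{\rm HS}$. We integrate this over $t\ge t_0=(n\Lambda_n)^{-2}$. Since $\mathbb E_h\|\bar F\|^2\le M$, we also have
$$\mathbb E_h|\tilde g(\bar F)-g_{t_0}(\bar F)|\le\Lambda_n(t_0+\sqrt{2t_0})\sqrt M\le3\sqrt M/n.$$
By (B.2), the total error is at most $Cn^{q\gamma-1/2}\sqrt{\log n}\,\log(n\Lambda_n)$, which tends to zero.

ii) With probability tending to one, $\frac12\dim V_k\le\|G\|^2\le2\dim V_k$. On this event, $h=\sqrt{\varepsilon/n}\,G$ satisfies $n\|h\|^2\le M_K$ and $\|h\|^2\asymp n^{-\delta}k^{-2s}$ for large $n$. Thus $\|h\|_s\to0$, $\|h\|_\infty\to0$ and eventually $\|h\|\ge\rho_n$, so that $h\in\mathcal A(\rho_n)$. Now average i) over this event. ∎

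Next we attach to each direction a small subspace that almost determines all nearby projections. Put $\varrho(b,b')=k\arccos|b^\top b'|$, a pseudometric that identifies antipodes, and
$$W_m(b)=\bigoplus_{k<l\le2k}\ \bigoplus_{j\le m}\mathcal H_{l,j}(b).$$

**Lemma B.2.** *Let $m\ge1$ be an integer with $m^2\le k/2$, and let $\Pi$ be the orthogonal projection onto $W_m(b)$.*

i) $\dim W_m(b)\le Ckm^{d-2}$.

ii) *If $\varrho(b,b')\le m/16$, then $\|(z-\Pi z)[b']\|\le e^{-m}\|z\|$ for all $z\in V_k$.*

iii) *For all $b'$ and all unit vectors $u\in W_m(b)$, $u'\in W_m(b')$,*
$$|\langle u,u'\rangle|\le Cm^{2d}\varrho(b,b')^{-1/2}.$$

*Proof.* Part i) follows by counting harmonics on $\mathcal S^{d-2}$.

ii) Let $u\in\mathcal H_l$, $k<l\le2k$, be orthogonal to $W_m(b)$. On any great circle through $b$, the function $u/\sqrt{\nu_l}$ is a trigonometric polynomial of degree at most $l$. It is bounded by $\|u\|$ and vanishes to order $m+1$ at $b$. Replacing $b'$ by $-b'$ if necessary, we have $l\,\theta(b,b')\le m/8$. Taylor's formula and Bernstein's inequality give
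$$|\langle u,e_{l,b'}\rangle|\le\frac{(m/8)^{m+1}}{(m+1)!}\|u\|\le e^{-m}\|u\|.$$
Apply this to the components of $z-\Pi z$ and sum the squares.

iii) We represent $u$ as a combination of the $e_{l,x}$ with $x$ near $b$ and controlled coefficients. Fix $k<l\le2k$ and $j\le m$. Let $w$ be as in (A.6), and put
$$\vartheta_1=m^2/l,\qquad E=w^2+(w')^2/(l+a)^2,\qquad w_*=\max_{[0,2\vartheta_1]}|w|.$$
Equation (A.6) gives $|E'|\le Cm^2E/(l\sin^2\vartheta)$. Consequently $E$ varies by at most a constant factor on $[\vartheta_1,\pi/2]$.

By the mean value theorem, $|w'|\le2w_*/\vartheta_1$ at some point of $[\vartheta_1,2\vartheta_1]$, and there $E\le5w_*^2$. Hence $|w|\le Cw_*$ on $[0,\pi/2]$. By symmetry and our normalization, $\int_0^{\pi/2}w^2$ is a positive constant depending only on $d$. Thus $w_*\ge c$, and there is $\vartheta_0\in(0,2\vartheta_1]$ with
$$|f_{l,j}(\vartheta_0)|\ge c\,\vartheta_1^{-a}\ge c\sqrt{\nu_l}\,m^{2-d}.$$
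For $Y\in\mathcal H_j(\mathcal S^{d-2})$ we have
$$f_{l,j}Y=\frac{\sqrt{\nu_l}}{f_{l,j}(\vartheta_0)}\int e_{l,x(\vartheta_0,\omega)}\,Y(\omega)\,d\omega .$$
To check this, take inner products with each $f_{l,j'}Y'$ and use (A.1).

Summing over $j\le m$, we can write the degree $l$ component $u_l$ of $u$ as an integral of $e_{l,x}$ against a signed measure. This measure is supported in $\{\varrho(b,x)\le2m^2\}$ and has total variation at most $Cm^{d}\|u_l\|$. The same holds for $u'$ about $b'$.

If $\varrho(b,b')\ge8m^2$, the two supports are at distance at least $\varrho(b,b')/2$. Then (A.1) and (A.4) give
$$|\langle u_l,u_l'\rangle|\le Cm^{2d}\varrho(b,b')^{-1/2}\|u_l\|\|u_l'\|.$$
Sum over $l$ and use the Cauchy–Schwarz inequality. If $\varrho(b,b')<8m^2$, the assertion is trivial. ∎

The following proposition is the main step. Its proof uses the declumping idea of Poisson approximation [1], and the following case of [6, Theorem 1]. If $N_1,\dots,N_p$ are jointly Gaussian, each standard normal, with joint covariance matrix at most $\lambda I$, then for all Borel sets $E_i$,
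$$\mathbb P(N_1\in E_1,\dots,N_p\in E_p)\le\prod_{i=1}^p\mathbb P(N_i\in E_i)^{1/\lambda}.\tag{B.3}$$

**Proposition B.3.** *Fix $\delta,\delta'>0$. Let $n^{\delta'}\le k\le n^{1/q}$ and $0\le\varepsilon\le k^{-1/2}n^{-\delta}$, and let $\Lambda_n$ be as in Definition 2.1. Let $Q_\varepsilon$ be the centred normal law on $V_k$ with covariance $(1+\varepsilon)I$. Then*
$$\int g\,dQ_\varepsilon\le\int g\,dQ_0+o(1),$$
*uniformly over all $g(z)=\sup_b\phi_b(z[b])$ with $\Lambda_n$-Lipschitz functions $\phi_b:\mathbb R^k\to[0,1]$.*

*Proof.* It suffices to treat an arbitrary sequence of such functions $g$. Call a quantity *negligible* if it is $O(n^{-y})$ for every $y>0$, uniformly in the indices involved. Call an event negligible if its probabilities under $Q_0$ and $Q_\varepsilon$ are. Put
$$m_1=\lceil\log\Lambda_n+\log^2n\rceil,\qquad R_1=m_1^{4d+2},\qquad m_2=32R_1,\qquad R_2=m_2^{4d+2}.$$
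All four numbers are $n^{o(1)}$, so Lemma B.2 applies to $m_1$ and $m_2$.

*Step 1: reduction to local events.* Let $b_1,\dots,b_J$ be a maximal $1/k$-separated set for $\theta$, and write $\varrho_{ij}=\varrho(b_i,b_j)$. Then $J\le Cn$, and $\#\{j:\varrho_{ij}\le R\}\le CR^q$ for $R\ge1$. Define $g_i$ like $g$, with the supremum restricted to $\theta(b,b_i)\le1/k$. Thus $g=\max_ig_i$.

Let $\eta=ne^{-\log^2n}$, and call $t\in[0,1]$ *good* if
$$\sum_i(Q_0+Q_\varepsilon)(|g_i-t|\le\eta)\le\sqrt\eta.$$
By Markov's inequality, the other values of $t$ have Lebesgue measure at most $4J\sqrt\eta\to0$. Take any sequence of good values $t$, and put $A_i=\{g_i>t\}$ and $A_*=\bigcup_iA_i$. By the layer cake formula, it suffices to show that
$$\limsup_n\big(Q_\varepsilon(A_*)-Q_0(A_*)\big)\le0.$$
Suppose this fails, and pass to a subsequence on which the difference exceeds a positive constant. Along it, $Q_0(A_*)$ is bounded away from one.

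Call an event *$m$-local at $i$* if, up to a negligible event, it is determined by the projection of $z$ onto $W_m(b_i)$. We claim that $A_i$ is $m_1$-local at $i$, and that $A_j$ is $m_2$-local at $i$ whenever $\varrho_{ij}\le R_1$. In both cases, Lemma B.2 ii) shows that projecting $z$ changes the relevant function by at most $\eta$ outside the negligible event $\{\|z\|>n\}$. The claim follows because $t$ is good.

*Step 2: two estimates.* Write $\bar Q(E)=Q_0(E)+n^{-2}$. Fix $p\in\mathbb N$ and $v\in\{1,2\}$. Suppose that $E_1,\dots,E_p$ are $m_v$-local at indices whose mutual distances exceed $R_v$. By Lemma B.2 iii), the corresponding projections satisfy (B.3) with $\lambda=1+Cp/\log^2n$. Since $\bar Q\ge n^{-2}$, we have $\bar Q^{1/\lambda}\le(1+o(1))\bar Q$, and negligible errors can be absorbed. Therefore, uniformly,
$$Q_0(E_1\cap\dots\cap E_p)\le(1+o(1))\prod_{i=1}^p\bar Q(E_i).\tag{B.4}$$

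Next, let $E$ be a Boolean combination of $n^{o(1)}$ of the events $A_i$. Up to a negligible event, it is determined by the projection $y$ of $z$ onto a subspace of dimension $\nu\le kn^{o(1)}$. The log-likelihood ratio of $y$ is
$$\frac{\varepsilon\|y\|^2}{2(1+\varepsilon)}-\frac\nu2\log(1+\varepsilon).$$
We have $\varepsilon\sqrt\nu\le n^{-\delta+o(1)}$. By the chi-square tail bound, $|\|y\|^2-\nu|\le\sqrt\nu\log^2n$ outside a negligible event. There the log-likelihood ratio is at most $\varepsilon\sqrt\nu\log^2n+\varepsilon^2\nu\le n^{-\delta+o(1)}$ in modulus. Hence
$$|Q_\varepsilon(E)-Q_0(E)|\le n^{-\delta/2}Q_0(E)+\text{a negligible term}.\tag{B.5}$$

*Step 3: the overlap is subpolynomial.* Let $w=\sum_iQ_0(A_i)$. We claim that $w\le R_1^d$ for large $n$. Greedy colouring splits the indices into at most $CR_1^{d-1}$ classes, each with mutual distances exceeding $R_1$. If the claim failed infinitely often, some class would have total probability $w'\ge cR_1\to\infty$. By (B.4), the number of events occurring in that class would have second moment at most $w'+(1+o(1))(w'+1)^2$. The Cauchy–Schwarz inequality would then force $Q_0(A_*)\to1$ along these $n$, which is excluded.

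*Step 4: counting clusters.* Put $\tau=\exp(-\sqrt{\log n\,\log R_2})$. Then $1/\tau=n^{o(1)}$, while $\tau R_2^y\to0$ for every fixed $y$. The set $H=\{i:Q_0(A_i)>\tau\}$ has at most $w/\tau=n^{o(1)}$ elements. For $i\notin H$, define
$$B_i=A_i\setminus\bigcup\{A_j:\ j\notin H,\ j<i,\ \varrho_{ij}\le R_1\},\qquad\mathcal N=\sum_{i\notin H}\mathbf 1_{B_i}.$$
By considering the smallest index that occurs, we see that $\{\mathcal N>0\}=\bigcup_{i\notin H}A_i$. Each $B_i$ is $m_2$-local at $i$, and $B_i\cap B_j=\emptyset$ if $i\ne j$ and $\varrho_{ij}\le R_1$.

Let $\mu=\int\mathcal N\,dQ_0$. For fixed $p$, the $p$th factorial moment of $\mathcal N$ is a sum over tuples of distinct indices outside $H$. There are three kinds of tuples.

- Tuples with a distance at most $R_1$ contribute zero.
- Tuples with all distances greater than $R_2$ contribute at most $(1+o(1))(\mu+1)^p$, by (B.4) applied to the $B_i$.
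- For the remaining tuples we apply (B.4) to the larger events $A_i$. Some pair is within distance $R_2$, so these tuples contribute at most $Cp^2(w+1)^{p-1}R_2^q(\tau+n^{-2})\to0$.

Thus
$$p!\int\binom{\mathcal N}p\,dQ_0\le(1+o(1))(\mu+1)^p.\tag{B.6}$$
If $\mu\to\infty$ along a subsequence, the case $p=2$ gives $Q_0(\mathcal N>0)\to1$, which is again excluded. So $\mu\le\mu_0$ for some finite $\mu_0$.

*Step 5: inclusion and exclusion.* Let $D=\bigcap_{i\in H}A_i^c$, so that $A_*^c=D\cap\{\mathcal N=0\}$. Bonferroni's inequalities give
$$\Big|\mathbf 1_{A_*^c}-\sum_{j<p}(-1)^j\mathbf 1_D\binom{\mathcal N}j\Big|\le\binom{\mathcal N}p.$$
Each of the functions $\mathbf 1_D\binom{\mathcal N}j$ and $\binom{\mathcal N}p$ is a sum of at most $J^p$ indicators. Each indicator involves at most $|H|+CpR_1^q=n^{o(1)}$ of the $A_i$. By (B.5) and (B.6), the integrals of these functions under $Q_\varepsilon$ and $Q_0$ differ by $o(1)$. Therefore
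$$\limsup_n|Q_\varepsilon(A_*)-Q_0(A_*)|\le2(\mu_0+1)^p/p!.$$
Letting $p\to\infty$ gives a contradiction. ∎

## C Proofs of the theorems

**Proof of Theorem 2.2.** Take $k=\lceil n^{r_2/s}\rceil$ and $\varepsilon=k^{-1/2}n^{-\delta}$. Then $\varepsilon k^{q+2s}\asymp n^{1-\delta}$. Since $r_2/s<1/(2q)$, we may enlarge $\gamma$ and $K$ so that $2k\le K$.

We have $\varphi_n=g(F_n)$ for the $\Lambda_n$-Lipschitz function $g(z)=\sup_b\phi_{n,b}(z[b])$. Condition on the component of $N$ orthogonal to $V_k$. As a function of the remaining component, $g$ has the form required in Proposition B.3. Since that proposition is uniform,
$$\mathbb Eg(N+\sqrt\varepsilon\,G)\le\mathbb Eg(N)+o(1).$$
Apply Lemma B.1 ii) to the left side, and Lemma B.1 i) with $h=0$ to the right side. ∎

**Proof of Theorem 3.1.** Write $\rho=\rho_n(\alpha)$, $X=X_{n,k}$ and $D_0=\sqrt{kL}+L$. The number $k_*=\rho^{-1/s}\ge1$ satisfies
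$$\max\{k_*^{2s+q-1/2}\sqrt L,\ k_*^{2s+q-1}L\}=n.$$
Since $k\asymp k_*$ and $2s>q+1/2$, it follows that
$$n\rho^2\asymp k^{q-1}D_0,\qquad k^{2q}=o(n),\qquad k^qL\le Cn.\tag{C.1}$$

*Level.* For fixed $b$, the norm $\|X(b)\|$ is the supremum of a centred empirical process. Its summands are bounded by $B=\sqrt{M_k/n}$, its variance is one, and $\mathbb E_0\|X(b)\|\le\sqrt k$. Bousquet's inequality [5] gives, for $x>0$,
$$\mathbb P_0\Big(\|X(b)\|>\sqrt k+\sqrt{2x(1+2B\sqrt k)}+Bx/3\Big)\le e^{-x}.$$
By (C.1), $B\sqrt k$ and $B\sqrt L$ are bounded. Take $x=3dL$ and a union bound over an $n^{-3}$-net, which has at most $n^{3d}$ points for large $n$. By (A.2), the discretization error is at most $\sqrt n\,k\sqrt{M_k}\,n^{-3}\le1$. Hence $\mathbb P_0(S_{n,k}>\sqrt k+C_1\sqrt L)\le\alpha$ for a suitable $C_1$.

*Power.* Let $h\in\mathcal A(C_2\rho)$ with $C_2\ge2$. The vectors $\xi_j=(p_l(b^\top U_j))_{l\le k}$ have mean $\mu(b)=(h_l(b)/\sqrt{\nu_l})_{l\le k}$. Averaging over $b$ and using (A.3) and (C.1), we find a direction $b$ with
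$$D:=n\|\mu(b)\|^2\ge c\,nk^{1-q}\|h\|^2\ge cC_2^2D_0.$$
Fix this direction. Since $\|\xi_1\|^2\le M_k$ and $\mathbb E_0\|\xi_1\|^2=k$, the Cauchy–Schwarz inequality and (C.1) give
$$\big|\mathbb E_h\|\xi_1\|^2-k\big|\le\sqrt{kM_k}\,\|h\|\le C\sqrt D.$$
Now decompose
$$\|X(b)\|^2=\frac1n\sum_j\|\xi_j\|^2+\frac1n\sum_{i\ne j}\xi_i^\top\xi_j.$$
As $D\ge c\log n$, the mean is at least $k+D/2$ for large $n$. The density is bounded, so the first term has variance at most $CkM_k/n\le C$. The second has variance at most
$$4n\,\mathbb E_h(\mu(b)^\top\xi_1)^2+2\,\mathbb E_h(\xi_1^\top\xi_2)^2\le C(D+k).$$
Finally, $(\sqrt k+C_1\sqrt L+1)^2\le k+D/4$ if $C_2$ is large. Chebyshev's inequality yields
$$\mathbb P_h(\varphi_n^*<1)\le C(D+k)/D^2\le C/L\to0.\qquad∎$$

**Proof of Theorem 4.1.** i) Choose $\gamma$ with $\max\{\gamma'/2,\,r_1/s\}<\gamma<1/(2q)$, and set $K=\lfloor n^\gamma\rfloor$.

We first reduce the degree, following [17]. If $\Sigma_\beta$ is a sum of $\beta$ independent random signs, then $\cos^\beta\vartheta=\mathbb E\cos(\Sigma_\beta\vartheta)$. Dropping the terms with $|\Sigma_\beta|>K$ approximates $t^\beta$ on $[-1,1]$ by a polynomial of degree at most $K$, with error at most $2e^{-K^2/(2\beta)}$. This error is smaller than every power of $n$, uniformly in $\beta\le n^{\gamma'}$.

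The null variance $v_\beta^2=\psi_d(2\beta)-\psi_d(\beta)^2$ is at least $c\beta^{-q/2}$. After centring and normalizing, we obtain polynomials $\pi_\beta$ such that $\pi_\beta(b^\top\cdot)$ is a unit vector of $\mathcal E_K$ and
$$\sup_{|t|\le1}\big|\pi_\beta(t)-(t^\beta-\psi_d(\beta))/v_\beta\big|\le n^{-2}.$$
List the vectors $\pm\pi_\beta(b^\top\cdot)$, for $\beta\in\mathcal B_n$ and $b$ in an $n^{-3}$-net, as $u_1,\dots,u_J$. Then $\log J\le C\log n$. Let $a_i$ be the corresponding value of $\sqrt{c_{n,\beta}}/v_\beta$, and put $\Psi(z)=\max_i(\langle z,u_i\rangle-a_i)$. This function is $1$-Lipschitz, and (A.2) gives
$$\mathbf 1\{\Psi(F_n)>1/n\}\le\varphi_n\le\mathbf 1\{\Psi(F_n)>-1/n\}.$$

Apply Lemma B.1 to $n$-Lipschitz approximations of these indicators, with $k=\lceil n^{r_1/s}\rceil$ and $\varepsilon=n^{-\delta}$. We get
$$\inf_{h\in\mathcal A(n^{-r_1-\delta})}\mathbb E_h\varphi_n-\mathbb E_0\varphi_n\le\mathbb P\big(\Psi(N+\sqrt\varepsilon\,G)>-2/n\big)-\mathbb P\big(\Psi(N)>2/n\big)+o(1).$$
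With probability tending to one,
$$|\Psi(N+\sqrt\varepsilon\,G)-\Psi(N)|\le\sqrt\varepsilon\max_i|\langle G,u_i\rangle|\le n^{-\delta/2}\log n.$$
Nazarov's inequality [7] states that $\mathbb P(x<\Psi(N)\le x+y)\le y(\sqrt{2\log J}+2)$ for all $x\in\mathbb R$ and $y>0$. The claim follows.

ii) Let $\beta\in\{k^2,k^2+1\}$. Under $H_0$ and under every alternative,
$$\operatorname{Var}Z_{n,\beta}(b)\le C\psi_d(2\beta)\le Ck^{-q}.$$
Since $k^q\log n=o(n)$, Bernstein's inequality for bounded variables gives, for large $n$,
$$\mathbb P_0\big(Z_{n,\beta}^2(b)>\tfrac14C_3k^{-q}\log n\big)\le2n^{-cC_3}.$$
The process $Z_{n,\beta}$ is $\beta\sqrt n$-Lipschitz in $b$. A union bound over an $n^{-3}$-net shows that the level tends to zero if $C_3$ is large.

By (A.5), $\mu_{l+2}(\beta)/\mu_l(\beta)=1-(2l+d)/(\beta+l+d)$, which is at least $1-C/k$ for $l\le k$. Depending on parity, the initial value is $\mu_0(\beta)=\psi_d(\beta)$ or $\mu_1(\beta)=\psi_d(\beta+1)$. Thus $\mu_l(\beta)\ge ck^{-q}$ for all $l\le k$ of the parity of $\beta$. For $C_4\ge2$, (A.3) now gives
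$$\sum_{\beta\in\{k^2,k^2+1\}}\int\big(\mathbb E_hZ_{n,\beta}(b)\big)^2d\sigma(b)\ge c\,nk^{-2q}\|h\|^2\ge cC_4^2k^{-q}\log n.$$
For some pair $(\beta,b)$, the squared mean is at least half the last expression. If $C_4$ is large, Chebyshev's inequality at this pair bounds the probability of acceptance by $C/\log n$. ∎

**Proof of Theorem 5.1.** We apply the second moment method of [12] to one direction at a time.

Let $\pi$ be a prior on $h$, with mixture law $\mathbb P_\pi$. Let $\ell_b$ be the likelihood ratio of $Y_n(b)$ under $\mathbb P_\pi$ relative to $\mathbb P_0$. Take an $n^{-A-1}$-net $(b_i)$, and let $\phi_i$ be the supremum of $\phi_{n,b}$ over $\theta(b,b_i)\le n^{-A-1}$. The Lipschitz condition gives
$$\big|\varphi_n-\max_i\phi_i(Y_n(b_i))\big|\le n^{-1/2}.$$
Put $E_i=\{\phi_i(Y_n(b_i))>2n^{-1/2}\}$. Then $\varphi_n\le3n^{-1/2}+\sum_i\mathbf 1_{E_i}$, and Markov's inequality gives $\mathbb P_0(E_i)\le\alpha\sqrt n$. By the Cauchy–Schwarz inequality,
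$$\mathbb E_\pi\varphi_n\le3n^{-1/2}+Cn^{(A+1)q}\Big(\alpha\sqrt n\,\sup_b\mathbb E_0\ell_b^2\Big)^{1/2}.\tag{C.2}$$
For $h\in V_k$, the density of $b^\top U_1$ relative to its null law is $1+\sum_l\langle h,e_{l,b}\rangle p_l$. So, if $\pi$ is supported in $V_k$ and $h,h'$ are independent with law $\pi$,
$$\mathbb E_0\ell_b^2=\mathbb E\big(1+h[b]^\top h'[b]\big)^n\le\mathbb E\exp\big(n\,h[b]^\top h'[b]\big).\tag{C.3}$$

Let $G$ be standard normal in $V_k$, and define
$$\Omega=\Big\{\tfrac12\dim V_k\le\|G\|^2\le2\dim V_k,\quad\max_b\|G[b]\|\le3\sqrt k\Big\}.$$
For each $b$, the vector $G[b]$ is standard normal in $\mathbb R^k$, so $\mathbb P(\|G[b]\|>2\sqrt k)\le e^{-k/2}$. By (A.2), the map $b\mapsto G[b]$ is $2k\|G\|$-Lipschitz. A union bound over a $k^{-d}$-net shows that $\mathbb P(\Omega)\ge1/2$ for all large $k$.

Take $k$ from (3.1); it is large enough if $c_1$ is small. Put $\varepsilon=c_3(\sqrt{kL}+L)/k$ with $0<c_3\le1/36$, and let $\pi$ be the law of $h=\sqrt{\varepsilon/n}\,G$ given $\Omega$. By (C.1), $\|h\|^2\asymp c_3\rho_n(\alpha)^2$ and $\|h\|_s^2\le Cc_3$, with constants not depending on $c_3$. For small $c_3$ and a suitable $c_2$, the prior is therefore supported in $\mathcal A(c_2\rho_n(\alpha))$.

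If $L\le k$, then $\varepsilon\le2c_3\sqrt{L/k}\le1/2$. Removing the conditioning in (C.3) costs a factor of at most four, so
$$\mathbb E_0\ell_b^2\le4(1-\varepsilon^2)^{-k/2}\le4e^{k\varepsilon^2}\le4e^{L/2}.$$
If $L>k$, the definition of $\Omega$ gives $\mathbb E_0\ell_b^2\le e^{9k\varepsilon}\le e^{L/2}$. In both cases, (C.2) yields
$$\mathbb E_\pi\varphi_n\le3n^{-1/2}+Cn^{(A+1)q+1/2}\alpha^{1/4}\le Cn^{-1/2}.$$

Finally, by Markov's inequality for polynomials, the map $t\mapsto(p_l(t))_{l\le k}$ is $k^2\sqrt{M_k}$-Lipschitz on $[-1,1]$. Hence so is $X_{n,k}(b)$ as a function of $Y_n(b)$. By (C.1), this constant is at most $n$ for large $n$, so $\varphi_n^*$ is of projection type $1$. ∎

**Proof of Corollary 5.2.** Fix a realization of $G$ in the event $\Omega$ above, and put $h=G/\|G\|$. Then
$$\max_b\|h[b]\|^2\le18k/\dim V_k\le C'k^{2-d}.$$
Let $\pi$ be the point mass at $\kappa h$. By (C.3), $\mathbb E_0\ell_b^2\le\exp(C'k^{2-d}\kappa^2n)$. With $C_5=2C'$, the right side of (C.2) tends to zero. ∎
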